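# Structured Estimation in Single-Index Models without Chaining

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen & Banerjee (2017) bound the error of a family of $U$-statistic estimators for single-index models by a Gaussian width. Their proof uses generic chaining and the majorizing measures theorem. We give a short proof that needs only Jensen's inequality, Markov's inequality and elementary properties of the Gaussian distribution. Its main step shows that every convex function has smaller expectation at the centered $U$-statistic than at an explicit multiple of a standard Gaussian vector. The theorem is recovered under the original assumptions, with numerical constants and at every confidence level. The same argument handles the regularized estimator.

## 1. Introduction

A single-index model (SIM) relates a response $y\in\mathbb R$ to a measurement $\mathbf x\in\mathbb R^p$ by

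$$\mathbb E[y\mid\mathbf x]=f^*(\langle\boldsymbol\theta^*,\mathbf x\rangle),\tag{1}$$

where both the parameter $\boldsymbol\theta^*$ and the transfer function $f^*$ are unknown. Two examples are worth keeping in mind.

- **One-bit compressed sensing (1-bit CS):** the response $y\in\{-1,+1\}$ is a noisy reading of the sign of $\langle\boldsymbol\theta^*,\mathbf x\rangle$.
- **Monotone transfer:** $y=\tilde f(\langle\boldsymbol\theta^*,\mathbf x\rangle+\epsilon)$, where $\tilde f$ is strictly increasing and the independent noise $\epsilon$ may be heavy-tailed.

Chen & Banerjee (2017) treat such models together by maximizing the correlation with a vector-valued $U$-statistic of order $m$ over a structured set. Their main theorem bounds the error by a multiple of $m^{3/2}w/\sqrt n$, where $n$ is the sample size and $w$ is the Gaussian width of the possible error directions. They first show that each projection of the statistic is sub-Gaussian. They then control all directions at once by generic chaining and the majorizing measures theorem (Talagrand, 2014). The depth of the proof lies in this second step.

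That step can now be replaced by the sub-Gaussian comparison theorem, by which every centered sub-Gaussian vector is dominated in convex order by a Gaussian one. The replacement moves the difficulty elsewhere. The proof of van Handel (2025) combines a tensorization argument of Liu (2025) with the Dudley–Fernique theorem. The very short proof of Song & Talagrand (2026) invokes the comparison of Talagrand (1987). The proof of Khribch & Chérief-Abdellatif (2026) passes through Bayes risk, mutual information and optimal transport.

The work closest to ours concerns $m=1$, where chaining is known to be unnecessary. Plan & Vershynin (2013) handle binary responses by symmetrization and Gaussian concentration. Plan et al. (2016) handle general responses by splitting $\mathbf x$ along and orthogonally to $\boldsymbol\theta^*$. The usual way to pass to higher orders is the averaging over disjoint blocks of Hoeffding (1963), which Clémençon et al. (2008) apply to convex functions of suprema.

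In this paper we prove the full theorem with no general comparison theorem. The observation is that passing to projections discards the one fact that matters: each term of the statistic is a Gaussian vector multiplied by a scalar in $[-1,1]$. Such a term can be compared with a Gaussian vector in three lines, and the comparison survives independent sums and arbitrary averages. Thus Hoeffding's argument, applied to the vector itself, already gives the uniform bound.

The tools are classical, and we claim only their use for this theorem. Lemma 2 is a one-summand form of the symmetrization and contraction inequalities (Ledoux & Talagrand, 1991, Lemma 6.3 and Theorem 4.4). Lemma 4 and its proof are due to Maurey and Pisier (Pisier, 1986). Lemma 1 and the deterministic inequality (11) are as in Chen & Banerjee (2017). All of these are proved below.

Section 2 describes the estimators and states their guarantees. Section 3 proves the main theorem, Section 4 treats the regularized estimator, and Section 5 concludes.

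## 2. Estimation of a Structured Parameter

### 2.1. Assumptions and Preliminaries

The setting is that of Chen & Banerjee (2017). We observe i.i.d. copies $(\mathbf x_1,y_1),\dots,(\mathbf x_n,y_n)$ of $(\mathbf x,y)$, where $\mathbf x\sim\mathcal N(\mathbf 0,\mathbf I)$. The conditional law of $y$ given $\mathbf x$ is determined by $\langle\boldsymbol\theta^*,\mathbf x\rangle$, and $\|\boldsymbol\theta^*\|_2=1$. No moment of $y$ is used.

Fix $1\le m\le n$ and measurable functions $q_1,\dots,q_m:\mathbb R^m\to[-1,1]$. By a *block* we mean an ordered tuple $I=(i_1,\dots,i_m)$ of distinct indices in $\{1,\dots,n\}$, and we write $y_I=(y_{i_1},\dots,y_{i_m})$. Define

$$\hat{\mathbf u}=\frac{(n-m)!}{n!}\sum_{I}\sum_{l=1}^m q_l(y_I)\,\mathbf x_{i_l},\qquad \beta=\sum_{l=1}^m\mathbb E\big[q_l(y_1,\dots,y_m)\langle\boldsymbol\theta^*,\mathbf x_l\rangle\big],\tag{2}$$

where $I$ runs over all blocks. Conditioning on the variables $\langle\boldsymbol\theta^*,\mathbf x_l\rangle$ shows that this is the $\beta$ of Chen & Banerjee. We assume $\beta>0$: a negative sign can be absorbed into the $q_l$, and the bounds are vacuous for $\beta=0$.

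**Lemma 1** *The statistic in (2) satisfies $\mathbb E\hat{\mathbf u}=\beta\boldsymbol\theta^*$.*

*Proof:* Write $\mathbf x_l=z_l\boldsymbol\theta^*+\mathbf x_l^\perp$ with $z_l=\langle\boldsymbol\theta^*,\mathbf x_l\rangle$. The centered vector $\mathbf x_l^\perp$ is independent of $z_l$, and is conditionally independent of $y_l$ given $z_l$. As the observations are independent, $\mathbf x_l^\perp$ is independent of $(y_1,\dots,y_m)$. Hence $\mathbb E[q_l\mathbf x_l]=\mathbb E[q_lz_l]\,\boldsymbol\theta^*$. Sum over $l$, and note that all blocks have the same law. ∎

Throughout, $\mathbf g$ is a standard Gaussian vector in $\mathbb R^p$. The Gaussian width of a nonempty bounded set $\mathcal T$ is $w(\mathcal T)=\mathbb E\sup_{\mathbf v\in\mathcal T}\langle\mathbf g,\mathbf v\rangle\ge0$.

### 2.2. The Estimators

**Constrained estimator:** Let $\mathcal K\subseteq\mathbb S^{p-1}$ contain $\boldsymbol\theta^*$ and, to avoid a triviality, at least one other point. Take

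$$\hat{\boldsymbol\theta}\in\operatorname*{argmin}_{\boldsymbol\theta\in\mathcal K}\ -\langle\hat{\mathbf u},\boldsymbol\theta\rangle.\tag{3}$$

**Regularized estimator:** For a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$, take

$$\hat{\boldsymbol\theta}\in\operatorname*{argmin}_{\|\boldsymbol\theta\|_2\le1}\ -\langle\hat{\mathbf u},\boldsymbol\theta\rangle+\lambda\|\boldsymbol\theta\|.\tag{4}$$

### 2.3. Recovery Analysis

Let $\operatorname{cone}\mathcal T$ denote the set of nonnegative multiples of points of $\mathcal T$. The possible error directions of (3) form the set

$$\mathcal A_{\mathcal K}=\operatorname{cone}\{\boldsymbol\theta-\boldsymbol\theta^*:\boldsymbol\theta\in\mathcal K\}\cap\mathbb S^{p-1}.$$

**Theorem 1** *For every $t\ge0$, with probability at least $1-e^{-t^2}$, every global minimizer in (3) satisfies*

$$\|\hat{\boldsymbol\theta}-\boldsymbol\theta^*\|_2\le\frac{6m^{3/2}}{\beta}\cdot\frac{w(\mathcal A_{\mathcal K})+3t}{\sqrt n}.\tag{5}$$

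**Remark:** Theorem 1 of Chen & Banerjee (2017) asserts the bound $C\kappa m^{3/2}(w(\mathcal A_{\mathcal K})+C')/(\beta\sqrt n)$ with probability at least $1-C''\exp(-w^2(\mathcal A_{\mathcal K}))$. Here $C,C',C''$ are unspecified absolute constants, and $\kappa$ is the sub-Gaussian norm of $\mathcal N(0,1)$, also an absolute constant. Taking $t=w(\mathcal A_{\mathcal K})$ in (5) gives that statement with $C\kappa=24$, $C'=0$ and $C''=1$.

For the regularized estimator, let $\mathcal B$ be the unit ball of $\|\cdot\|$ and let $R=\sup_{\mathbf v\in\mathcal B}\|\mathbf v\|_2$. For $\rho>1$, put

$$\mathcal A_\rho=\operatorname{cone}\big\{\mathbf v:\|\boldsymbol\theta^*+\mathbf v\|\le\|\boldsymbol\theta^*\|+\|\mathbf v\|/\rho\big\}\cap\mathbb S^{p-1},\qquad\Psi=\sup_{\mathbf v\in\mathcal A_\rho}\|\mathbf v\|.$$

**Theorem 2** *Let $\lambda=\rho\|\hat{\mathbf u}-\beta\boldsymbol\theta^*\|_*$. For every $t\ge0$, with probability at least $1-e^{-t^2}$, we have $\lambda\le3\rho m^{3/2}(w(\mathcal B)+3Rt)/\sqrt n$, and every minimizer in (4) satisfies*

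$$\|\hat{\boldsymbol\theta}-\boldsymbol\theta^*\|_2\le\frac{6(1+\rho)m^{3/2}}{\beta}\cdot\frac{\Psi\,(w(\mathcal B)+3Rt)}{\sqrt n}.\tag{6}$$

**Remark:** Rescaling the norm changes neither the estimator nor (6). Under the normalization $R\le1$, which holds for the $L_1$ and $L_{2,1}$ norms, the choice $t=w(\mathcal B)$ gives Theorem 2 of Chen & Banerjee (2017).

### 2.4. Application to 1-bit CS and Monotone Transfer

Chen & Banerjee take $m=1$ and $q_1=y_1$ for 1-bit CS. For monotone transfer they take $m=2$ and $q_1=-q_2=\operatorname{sign}(y_1-y_2)$. If $\mathcal K$ is the set of $s$-sparse unit vectors, every vector in $\mathcal A_{\mathcal K}$ is $2s$-sparse, so

$$w(\mathcal A_{\mathcal K})\le\sqrt{2s}\;\mathbb E\|\mathbf g\|_\infty\le2\sqrt{s\log(2p)}.$$

In both models, (5) therefore returns their rate $O(\beta^{-1}\sqrt{s\log p/n})$.

## 3. Lemmas and Proof of Theorem 1

In Lemmas 2 and 3, $\Phi:\mathbb R^p\to[0,\infty)$ is an arbitrary convex function, and expectations may be infinite. We begin with a single term of $\hat{\mathbf u}$.

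**Lemma 2 (Removing a bounded multiplier)** *Let $\mathbf x\sim\mathcal N(\mathbf 0,\mathbf I)$, and let $q\in[-1,1]$ be a random variable that may depend on $\mathbf x$ in any way. Then*

$$\mathbb E\,\Phi\big(q\mathbf x-\mathbb E[q\mathbf x]\big)\le\mathbb E\,\Phi(2\mathbf g).\tag{7}$$

*Proof:* We have

$$\begin{aligned}\mathbb E\,\Phi\big(q\mathbf x-\mathbb E[q\mathbf x]\big)&\le\tfrac12\,\mathbb E\,\Phi(2q\mathbf x)+\tfrac12\,\Phi\big(-2\,\mathbb E[q\mathbf x]\big)\\&\le\tfrac12\,\mathbb E\big[\Phi(2q\mathbf x)+\Phi(-2q\mathbf x)\big]\\&\le\tfrac12\,\mathbb E\big[\Phi(2\mathbf x)+\Phi(-2\mathbf x)\big]=\mathbb E\,\Phi(2\mathbf g).\end{aligned}$$

The first two steps are Jensen's inequality. The third holds pointwise, because $r\mapsto\Phi(2r\mathbf x)+\Phi(-2r\mathbf x)$ is even and convex, and so attains its maximum over $[-1,1]$ at $r=1$. ∎

Hoeffding's averaging carries (7) over to the whole statistic. Set

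$$\boldsymbol\Delta=\hat{\mathbf u}-\beta\boldsymbol\theta^*,\qquad k=\Big\lfloor\frac nm\Big\rfloor\ge\frac n{2m},\qquad\sigma=\frac{2m}{\sqrt k}\le\frac{3m^{3/2}}{\sqrt n}.\tag{8}$$

**Lemma 3 (Comparison with a Gaussian vector)** *With this notation, $\mathbb E\,\Phi(\boldsymbol\Delta)\le\mathbb E\,\Phi(\sigma\mathbf g)$.*

*Proof:* Let $\boldsymbol\xi_l(I)=q_l(y_I)\mathbf x_{i_l}-\mathbb E[q_l(y_I)\mathbf x_{i_l}]$. By Lemma 1, $\boldsymbol\Delta$ is the average of $m\,\boldsymbol\xi_l(I)$ over all $l$ and all blocks $I$. Among the sequences $(I_1,\dots,I_k)$ of pairwise disjoint blocks, every block occurs equally often in each position. Hence $\boldsymbol\Delta$ is also the average, over all $l$ and all such sequences, of

$$\mathbf S=\frac mk\sum_{j=1}^k\boldsymbol\xi_l(I_j).$$

By convexity, it suffices to bound $\mathbb E\,\Phi(\mathbf S)$ for a fixed $l$ and a fixed sequence.

The $k$ summands are independent, since the blocks are disjoint. Let $\mathbf g_1,\dots,\mathbf g_k$ be i.i.d. copies of $\mathbf g$, independent of the data. With the other summands held fixed, $\Phi(\mathbf S)$ is a nonnegative convex function of the $j$-th one. By Lemma 2, replacing that summand by $2\mathbf g_j$ cannot decrease the expectation. Doing so for $j=1,\dots,k$ in turn gives

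$$\mathbb E\,\Phi(\mathbf S)\le\mathbb E\,\Phi\Big(\frac{2m}k\sum_{j=1}^k\mathbf g_j\Big)=\mathbb E\,\Phi(\sigma\mathbf g).\qquad∎$$

The last lemma is ordinary Gaussian concentration. We include the standard proof to keep the argument self-contained.

**Lemma 4 (Maurey–Pisier)** *If $F:\mathbb R^p\to\mathbb R$ is $1$-Lipschitz and $t\ge0$, then*

$$\mathbb E\,e^{t(F(\mathbf g)-\mathbb EF(\mathbf g))}\le e^{\pi^2t^2/8}.\tag{9}$$

*Proof:* By mollification, $F$ is a uniform limit of smooth $1$-Lipschitz functions, so we may assume it is smooth. Let $\mathbf g'$ be an independent copy of $\mathbf g$. For each $\alpha$, the vectors $\mathbf g_\alpha=\mathbf g\sin\alpha+\mathbf g'\cos\alpha$ and $\dot{\mathbf g}_\alpha=\mathbf g\cos\alpha-\mathbf g'\sin\alpha$ are independent and standard Gaussian. Moreover, $F(\mathbf g)-F(\mathbf g')=\int_0^{\pi/2}\langle\nabla F(\mathbf g_\alpha),\dot{\mathbf g}_\alpha\rangle\,d\alpha$. Jensen's inequality, first in $\mathbf g'$ and then in $\alpha$, gives

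$$\mathbb E\,e^{t(F(\mathbf g)-\mathbb EF(\mathbf g))}\le\mathbb E\,e^{t(F(\mathbf g)-F(\mathbf g'))}\le\frac2\pi\int_0^{\pi/2}\mathbb E\,e^{\frac{\pi t}2\langle\nabla F(\mathbf g_\alpha),\dot{\mathbf g}_\alpha\rangle}\,d\alpha.$$

Given $\mathbf g_\alpha$, the inner product is a centered Gaussian variable of variance at most $1$. So the integrand is at most $e^{\pi^2t^2/8}$. ∎

*Proof of Theorem 1:* Let $\mathcal T$ be a nonempty subset of the Euclidean unit ball, and put $F(\mathbf z)=\sup_{\mathbf v\in\mathcal T}\langle\mathbf z,\mathbf v\rangle$. This function is convex, positively homogeneous and $1$-Lipschitz, and $\mathbb EF(\mathbf g)=w(\mathcal T)$. Apply Markov's inequality, Lemma 3 with $\Phi=e^{tF/\sigma}$, and Lemma 4:

$$\mathbb P\big(F(\boldsymbol\Delta)>\sigma(w(\mathcal T)+3t)\big)\le e^{-t\,w(\mathcal T)-3t^2}\,\mathbb E\,e^{tF(\mathbf g)}\le e^{(\pi^2/8-3)t^2}\le e^{-t^2}.\tag{10}$$

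Now let $\mathbf d=\hat{\boldsymbol\theta}-\boldsymbol\theta^*$, which we may assume is nonzero. Expanding $\|\boldsymbol\theta^*+\mathbf d\|_2^2\le1$ gives $\|\mathbf d\|_2^2\le-2\langle\boldsymbol\theta^*,\mathbf d\rangle$. Since $\beta\boldsymbol\theta^*=\hat{\mathbf u}-\boldsymbol\Delta$, this reads

$$\frac\beta2\|\mathbf d\|_2^2\le\langle\boldsymbol\Delta,\mathbf d\rangle-\langle\hat{\mathbf u},\mathbf d\rangle.\tag{11}$$

Optimality in (3) gives $\langle\hat{\mathbf u},\mathbf d\rangle\ge0$, and $\mathbf d/\|\mathbf d\|_2\in\mathcal A_{\mathcal K}$ by definition. With $\mathcal T=\mathcal A_{\mathcal K}$, we conclude that $\|\mathbf d\|_2\le2F(\boldsymbol\Delta)/\beta$. Now (10) and (8) give (5). ∎

## 4. Proof of Theorem 2

Apply (10) with $\mathcal T=\mathcal B/R$. With probability at least $1-e^{-t^2}$,

$$\|\boldsymbol\Delta\|_*\le\sigma\,(w(\mathcal B)+3Rt),\tag{12}$$

which together with (8) proves the bound on $\lambda$.

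Again let $\mathbf d=\hat{\boldsymbol\theta}-\boldsymbol\theta^*\ne\mathbf 0$. Inequality (11) still holds, as it used only $\|\hat{\boldsymbol\theta}\|_2\le1$. Optimality in (4) gives $-\langle\hat{\mathbf u},\mathbf d\rangle\le\lambda(\|\boldsymbol\theta^*\|-\|\hat{\boldsymbol\theta}\|)$, and therefore

$$0<\frac\beta2\|\mathbf d\|_2^2\le\|\boldsymbol\Delta\|_*\Big(\|\mathbf d\|+\rho\|\boldsymbol\theta^*\|-\rho\|\boldsymbol\theta^*+\mathbf d\|\Big).$$

The bracket must be positive, so $\mathbf d/\|\mathbf d\|_2\in\mathcal A_\rho$. By the triangle inequality, the bracket is at most $(1+\rho)\|\mathbf d\|\le(1+\rho)\Psi\|\mathbf d\|_2$. Hence $\|\mathbf d\|_2\le2(1+\rho)\Psi\|\boldsymbol\Delta\|_*/\beta$, and (6) follows from (12) and (8). ∎

## 5. Conclusion

The centered statistic of Chen & Banerjee is an average of sums of independent terms, each a centered, bounded multiple of a Gaussian vector. Convexity alone compares it with a single Gaussian vector, and the Gaussian width then enters through its definition. This proves their recovery guarantee at full strength, with explicit constants, and without sub-Gaussian norms, chaining or majorizing measures.
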